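\documentclass[journal]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secsasm}[secthm]{Standing Assumption}

\newcommand{\bE}{{\mathbb E}}
\newcommand{\bN}{{\mathbb N}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks[4]
\def\red{\hfill $\lhd$}

\begin{document}
\title{Setwise Contraction of Discrete-time Stochastic Systems via Compound Matrices}
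\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment contraction conditions control two trajectories whose initial states are fixed before the noise is drawn. In this paper, we study when they control all trajectories from a bounded set at once. The driving process is arbitrary. The Jacobian is assumed H\"older continuous in the state, with local bounds whose conditional moments are uniformly bounded. We first prove a maximal inequality: if a moment of the variational flow is weighted by the product of its singular values exceeding one, the supremum over initial states can be moved inside the expectation with an arbitrarily small loss of rate. Consequently, bounded sets collapse almost surely whenever all compounds of the variational flow decay uniformly exponentially in the mean. We then determine exactly which finite families of moment conditions on compounds guarantee this. In dimension $n$, $\lfloor\log_2(n+1)\rfloor$ mean-square compound inequalities suffice, and fewer do not. Finally, the usual mean-square inequality with a constant metric suffices in every dimension if the Jacobian is perturbed by independent sources, each entering through at most two channels. With three channels this is false.
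\end{abstract}

\section{Introduction}
Contraction theory \cite{LS} derives global stability from an inequality for the Jacobian. Much of its value comes from convergence: a contracting system forgets all initial states together, so that an input determines one steady-state response. The relations among contraction, incremental stability, and convergence for deterministic discrete-time systems are established in \cite{TRK}. For systems whose parameters follow a general stochastic process, Kawano and Hosoe \cite{KH} characterized uniform incremental exponential stability (UIES) in the second moment by a matrix inequality. Differential characterizations for It\^o equations were recently given in \cite{KLS}.

These moment estimates concern initial states chosen independently of the future noise. Convergence under a realized input is a stronger requirement, because the worst initial state depends on the realization. Three approaches to it are known. The first takes the supremum over the state before averaging, through averaged Lipschitz constants \cite{Elton,DF} or almost sure contraction \cite{KLS}. The second uses chaining or Sobolev embedding \cite{Kunita,Li,Sch,BSW}, which calls for moments whose order grows with the dimension. The third starts from local contraction due to negative Lyapunov exponents \cite{BM}. For white noise systems, it reaches global conclusions through additional transitivity and contraction properties of large sets \cite{FGS}. To our knowledge, none of them shows what must be added to the inequality of \cite{KH} in arbitrary dimension, or when nothing has to be added.

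In this paper, we answer these two questions for general stochastic processes, assuming H\"older continuous Jacobians with uniform moment bounds (Standing Assumption~\ref{f:asm}). The first main result, Theorem~\ref{max:thm}, is a maximal inequality. It bounds the expected supremum of the variational flow by pointwise moments weighted by the expansion of volume. It follows that mean decay of all compounds makes bounded sets collapse at the rate of first moment UIES (Theorem~\ref{comp:thm}). No invariant set, stationarity, invertibility, or controllability is needed. For systems with bounded trajectories, an averaged version of the condition is necessary and sufficient (Theorem~\ref{iff:thm}).

The second main result, Theorem~\ref{cover:thm}, classifies the tests of this kind. Decay of the $p$th moment of the $j$th compound accounts for the integers in $[j,pj]$. A finite family of such conditions guarantees setwise stability if and only if these intervals cover $1,\dots,n$.

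The third, Theorem~\ref{source:thm}, is free of the dimension. If each independent noise source enters the Jacobian through at most two channels, the inequality of \cite{KH} with a constant metric already implies all the compound conditions. The number two cannot be increased.

The local geometric idea comes from Przytycki \cite{Prz}, who bounded the topological entropy of a $C^{1+\alpha}$ diffeomorphism by the growth of integrals of exterior powers of its derivative; see also \cite{Koz}. We use a weighted finite-time form of this idea for noninvertible maps and combine it with a first moment count of random itineraries. Moments of exterior powers of stochastic flows were used in \cite{ER} to prove homology vanishing. Compounds also underlie deterministic $k$-contraction \cite{Mul,WKM}. There they weaken contraction, whereas here they strengthen moment contraction.

Section~\ref{Rev:sec} recalls the theory for pairs of trajectories, and Section~\ref{PF:sec} introduces setwise stability. Section~\ref{Main:sec} gives the general conditions, which Section~\ref{App:sec} specializes to matrix inequalities and independent sources. Section~\ref{Ex:sec} contains a network example and the counterexamples, and Section~\ref{Con:sec} concludes. The proofs are collected in the Appendices.

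{\it Notation}
The Euclidean and spectral norms are written $|\cdot|$. Balls are closed and Euclidean. For $A\in\bR^{n\times n}$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, the $j$th multiplicative compound $A^{(j)}$ is the matrix of its $j\times j$ minors, and $A^{(0)}:=1$. Recall that $(AB)^{(j)}=A^{(j)}B^{(j)}$ and $|A^{(j)}|=\sigma_1\cdots\sigma_j$. We put
\[
M(A):=\max_{0\le j\le n}|A^{(j)}|=\prod_{i=1}^n\max\{1,\sigma_i\}.
\]
For an $n\times j$ matrix $V$, let $\vol V:=\det(V^\top V)^{1/2}$. Then $\vol(AV)\le|A^{(j)}|\vol V$ and $|\det(U^\top V)|\le\vol U\vol V$. For $z\in\bZ^n$, let $Q_z:=z+[0,1)^n$ and $Q_z^+:=z+[-1,2)^n$.

The process $\xi=(\xi_k)_{k\in\bZ}$ takes values in a Polish space $\Xi$, and $\cF_k:=\sigma(\xi_i:i\le k)$. The symbol $\bE_k$ denotes expectation under a fixed regular conditional law given the history $\cF_{k-1}$. Inequalities involving $\bE_k$ hold outside a null set of histories that does not depend on the state. Hence $\cF_{k-1}$-measurable states may be substituted into them. Constants are deterministic and independent of $k_0$ and $k$. Estimates involving both times are for all $k\ge k_0$.

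\section{Reviews of Results for Pairs of Trajectories}\label{Rev:sec}
Consider the system
\begin{align}
x_{k+1}=f_k(x_k,\xi_k),\quad k\in\bZ,\label{sys}
\end{align}
where $f_k:\bR^n\times\Xi\to\bR^n$ is Borel measurable and of class $C^1$ in $x$. Write $F_k:=\partial f_k/\partial x$. Let $\phi_{k,k_0}(x)$ be the solution with $x_{k_0}=x$, and let
\[
\Phi_{k,k_0}(x):=\frac{\partial\phi_{k,k_0}(x)}{\partial x}=F_{k-1}(x_{k-1},\xi_{k-1})\cdots F_{k_0}(x_{k_0},\xi_{k_0})
\]
be the variational flow.

\begin{secdefn}[\cite{KH}]
The system is \emph{UIES in the $p$th moment} if, for some $a>0$ and $\lambda\in(0,1)$,
\[
\bE_{k_0}|\phi_{k,k_0}(x)-\phi_{k,k_0}(x')|^p\le a\lambda^{p(k-k_0)}|x-x'|^p
\]
for all $x,x'\in\bR^n$.\red
\end{secdefn}

In our notation, the second moment theorem of \cite{KH} reads as follows. Our proofs do not use it.

\begin{secprop}[\cite{KH}]\label{KH:prop}
The system is UIES in the second moment if and only if there are $c_1,c_2>0$, $\lambda\in(0,1)$, and $\cF_{k-1}$-measurable matrices $P(k,x)$ with $c_1I\preceq P(k,x)\preceq c_2I$ such that
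\begin{align}
\bE_k[F_k^\top P(k+1,f_k)F_k]\preceq\lambda^2P(k,x)\label{KH:cond}
\end{align}
for all $(k,x)$, where $f_k$ and $F_k$ are evaluated at $(x,\xi_k)$.\red
\end{secprop}

By the Borel--Cantelli lemma, \eqref{KH:cond} makes each fixed pair of trajectories merge almost surely. The exceptional event depends on the pair, however. Section~\ref{Counter:sec} gives a system satisfying \eqref{KH:cond} for which the image of a ball does not shrink under any realization.

\section{Problem Formulations}\label{PF:sec}
From now on, ``system'' means a system \eqref{sys} with the following regularity.

\begin{secsasm}\label{f:asm}
There is $\alpha\in(0,1]$ such that
\begin{align*}
L_k(z,\eta):={}&1+\sup_{x\in Q_z^+}|F_k(x,\eta)|\\
&+\sup_{x\ne x'\in Q_z^+}\frac{|F_k(x,\eta)-F_k(x',\eta)|}{|x-x'|^\alpha}
\end{align*}
is finite. For every $p>0$, there is $\ell_p\ge1$ with $\bE_k[L_k(z,\xi_k)^p]\le\ell_p$ for all $k\in\bZ$ and $z\in\bZ^n$.\red
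\end{secsasm}

\begin{secrem}
The assumption holds if the first two $x$-derivatives of $f_k$ are bounded by a function of $\xi_k$ whose conditional moments are bounded uniformly in $k$. Gaussian multiplicative parameters and arbitrary additive inputs are therefore allowed. The process need not be independent, Markov, or stationary. The piecewise continuous maps admitted in \cite{KH} are not covered.\red
\end{secrem}

The property we study puts the supremum over initial states inside the expectation.

\begin{secdefn}
The system is \emph{setwise UIES} (with moment $q>0$ and rate $\lambda\in(0,1)$) if, for every ball $B$, there is $a>0$ such that
\begin{align}
\bE_{k_0}\Big[\sup_{x\in B}|\Phi_{k,k_0}(x)|^q\Big]\le a\lambda^{q(k-k_0)}.\label{set:def}
\end{align}
When $q$ or $\lambda$ is not specified, some value is meant.\red
\end{secdefn}

The supremum in \eqref{set:def} is the $q$th power of the Lipschitz constant of $\phi_{k,k_0}$ on $B$. The next proposition shows that any $q>0$ is enough to recover convergence. A solution is called \emph{entire} if it is defined for all $k\in\bZ$.

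\begin{secprop}\label{conv:prop}
Let the system be setwise UIES with rate $\lambda$, and let $\lambda_1\in(\lambda,1)$.
\begin{enumerate}
\item Almost surely, for every ball $B$, the Lipschitz constant of $\phi_{k,k_0}$ on $B$ is $O(\lambda_1^{k-k_0})$, both as $k\to\infty$ with $k_0$ fixed and as $k_0\to-\infty$ with $k$ fixed.
\item Suppose also that the system is UIES in the first moment and that $\sup_k\bE|f_k(0,\xi_k)|<\infty$. Then, almost surely, there is exactly one entire solution $\bar x$ with $\liminf_{k\to-\infty}|\bar x_k|<\infty$. It satisfies $\sup_{x\in B}|\phi_{k,k_0}(x)-\bar x_k|=O(\lambda_1^k)$ as $k\to\infty$, for every $B$ and $k_0$.\red
\end{enumerate}
\end{secprop}

Two further properties appear in some statements. The system has \emph{bounded trajectories} if, for every ball $B$, one ball contains $\phi_{k,k_0}(B)$ for all $k\ge k_0$ and all parameter sequences. It is \emph{non-folding} if, for each $(k,\eta)$, the function $\det F_k(\cdot,\eta)$ does not take both signs. Exact discretizations of smooth differential equations are non-folding.

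\section{Setwise Incremental Stability Conditions}\label{Main:sec}
\subsection{A Maximal Inequality}
An initial state can be tuned to the noise, but only along directions that the dynamics expands. The factor $M$ measures the number of distinguishable choices. The first main result states that no other price has to be paid.

\begin{secthm}\label{max:thm}
Let $q,\lambda,a>0$, and suppose that
\begin{align}
\bE_{k_0}\big[|\Phi_{k,k_0}(x)|^q\,M(\Phi_{k,k_0}(x))\big]\le a\lambda^{q(k-k_0)}\label{max:cond}
\end{align}
for all $x\in\bR^n$. Then, for every $\lambda_1>\lambda$ and $R>0$, there is $a_1>0$ such that
\[
\bE_{k_0}\Big[\sup_{x\in B}|\Phi_{k,k_0}(x)|^q\Big]\le a_1\lambda_1^{q(k-k_0)}
\]
for all balls $B$ of radius $R$.\red
\end{secthm}

\begin{secrem}
The H\"older constants affect $a_1$ but not the rate, and $\lambda<1$ is not required. The weight cannot be weakened to a smaller power: with $M^\vartheta$ in place of $M$, the theorem is false whenever $0\le\vartheta<1$ and $q<(1-\vartheta)n$; see Section~\ref{Counter:sec}.\red
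\end{secrem}

\subsection{With respect to Compound Matrices}
Taking $q$ small in Theorem~\ref{max:thm} leaves only first moments of the compounds.

\begin{secthm}\label{comp:thm}
Suppose that there are $a>0$ and $0<\lambda\le\lambda_0<1$ such that, for all $x\in\bR^n$,
\begin{align}
\bE_{k_0}|\Phi_{k,k_0}(x)|&\le a\lambda^{k-k_0},\label{first:cond}\\
\bE_{k_0}|\Phi_{k,k_0}(x)^{(j)}|&\le a\lambda_0^{k-k_0},\quad j=2,\dots,n.\label{comp:cond}
\end{align}
Then the system is setwise UIES with every rate in $(\lambda,1)$ and with moment
\begin{align}
q=\frac{\log(1/\lambda_0)}{\log(\ell_{n+1}/(\lambda\lambda_0))}\in(0,1).\label{q:def}
\end{align}
\red
\end{secthm}

Integrating \eqref{first:cond} along a segment gives UIES in the first moment. Thus the higher compounds only have to decay, at any exponential rate, and bounded sets then inherit the rate known for pairs. If trajectories are bounded, averaging over the initial state gives an exact characterization.

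\begin{secthm}\label{iff:thm}
A system with bounded trajectories is setwise UIES if and only if there are $\tau\in(0,1]$ and $\lambda\in(0,1)$ such that, for every ball $B$ and some $a=a(B)$,
\begin{align}
\bE_{k_0}\bigg[\Big(\int_B\sum_{j=1}^n|\Phi_{k,k_0}(x)^{(j)}|\,dx\Big)^\tau\bigg]\le a\lambda^{\tau(k-k_0)}.\label{iff:cond}
\end{align}
If the system is also non-folding and $n\ge2$, the term $j=n$ may be omitted.\red
\end{secthm}

\subsection{Complete Families of Conditions}
We next ask which compound conditions are needed. Let $\cC$ be a finite set of pairs $(j,p)$ with $j\in\{1,\dots,n\}$ and $p>0$. A system \emph{satisfies $\cC$} if, for some $a>0$ and $\lambda\in(0,1)$,
\[
\bE_{k_0}|\Phi_{k,k_0}(x)^{(j)}|^p\le a\lambda^{k-k_0}
\]
for all $x\in\bR^n$ and $(j,p)\in\cC$. We say that $\cC$ \emph{covers} an integer $r$ if $j\le r\le pj$ for some $(j,p)\in\cC$.

\begin{secthm}\label{cover:thm}
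The following statements hold.
\begin{enumerate}
\item Every system satisfying $\cC$ is setwise UIES if and only if $\cC$ covers $1,\dots,n$.
\item Let $n\ge2$. Every non-folding system with bounded trajectories satisfying $\cC$ is setwise UIES if and only if $\cC$ covers $1,\dots,n-1$.
\end{enumerate}
If the covering fails, a counterexample can be chosen time-invariant and smooth, with i.i.d.\ parameters and bounded trajectories. It maps a fixed ball to sets of diameter at least $4$ at all times and for every realization. In case 2), its maps are injective with positive Jacobian determinant.\red
\end{secthm}

The family $\{(1,p)\}$ with $p>n$ is the range in which the Kolmogorov--Chentsov criterion \cite{Kunita} already gives decay of diameters. Theorem~\ref{cover:thm} shows that high moments can be dispensed with altogether. In the family $\{(1,1),\dots,(n,1)\}$ only first moments occur, and no member can be removed.

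\section{Applications}\label{App:sec}
\subsection{Mean-Square Matrix Inequalities}
The inequality \eqref{KH:cond} has a version for each compound. We say that \emph{inequality $j$} holds if there are $c_1,c_2>0$, $\lambda\in(0,1)$, and $\binom nj\times\binom nj$ matrices $P_j(k,x)$, jointly measurable in $x$ and the history $\cF_{k-1}$, such that $c_1I\preceq P_j\preceq c_2I$ and
\begin{align}
\bE_k\big[(F_k^{(j)})^\top P_j(k+1,f_k)F_k^{(j)}\big]\preceq\lambda^2P_j(k,x)\label{LMI}
\end{align}
for all $(k,x)$. Inequality $1$ is \eqref{KH:cond}.

\begin{seccor}\label{LMI:cor}
Let $\cJ\subset\{1,\dots,n\}$. The inequalities $j\in\cJ$ imply setwise UIES for every system if and only if the intervals $[j,2j]$, $j\in\cJ$, cover $1,\dots,n$. The least size of such a set is $\lfloor\log_2(n+1)\rfloor$, attained by $\cJ=\{1,3,7,15,\dots\}\cap[1,n]$. For non-folding systems with bounded trajectories and $n\ge2$, the intervals have to cover only $1,\dots,n-1$, and the least size is $\lfloor\log_2n\rfloor$.\red
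\end{seccor}

For example, inequalities $1$ and $3$ settle all systems up to dimension six. As in \cite{KH}, the history dependence of $P_j$ can be taken to be absent for i.i.d.\ parameters, or to involve only the previous mode for Markov jump systems.

\subsection{Independent Noise Sources}
For a common class of models, the additional inequalities are unnecessary in every dimension.

\begin{secasm}\label{source:asm}
For each $(k,x)$, the Jacobian can be written as a finite sum
\begin{align}
F_k(x,\xi_k)=\bar F+\sum_iB_iR_i.\label{source}
\end{align}
Here $\bar F\in\bR^{n\times n}$ and $B_i\in\bR^{n\times2}$ are determined by $k$, $x$, and the history. Given the history, the random matrices $R_i\in\bR^{2\times n}$ are independent and square integrable.\red
\end{secasm}

This covers $f_k=g_k(x)+\sum_iB_ih_{k,i}(x,\xi_{k,i})$ with conditionally independent $\xi_{k,i}$ and fixed input matrices $B_i$ having one or two columns. Independently fading actuators and networks with independently disturbed nodes are of this form. The number of sources is unrestricted.

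\begin{secthm}\label{source:thm}
Suppose that Assumption~\ref{source:asm} holds, and that a constant matrix $P\succ0$ and $\lambda\in(0,1)$ satisfy
\begin{align}
\bE_k[F_k^\top(x,\xi_k)PF_k(x,\xi_k)]\preceq\lambda^2P\label{const:cond}
\end{align}
for all $(k,x)$. Then the system is setwise UIES with every rate in $(\lambda,1)$. For each $n\ge3$, this statement becomes false if the $B_i$ may have three columns.\red
\end{secthm}

\begin{secrem}\label{metric:rem}
The metric in Theorem~\ref{source:thm} cannot be allowed to depend on the state, even when the Jacobian is deterministic; see Section~\ref{Counter:sec}. The pendulum controller of \cite{KH} is designed with a constant metric, and its random parameter enters through one channel. Theorem~\ref{source:thm} therefore makes that closed loop setwise UIES without further computation.\red
\end{secrem}

\section{Examples}\label{Ex:sec}
\subsection{A Network with Random Gains}
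Consider
\[
x_{k+1}=\diag(\gamma_k)\tanh(Wx_k)+w_k,
\]
where $W$ is orthogonal, $\tanh$ acts componentwise, and $\xi_k=(\gamma_k,w_k)$. The input $w_k$ is arbitrary. The entries of $\gamma_k$ are independent $N(0,\lambda^2)$ variables, independent of the history, with $0<\lambda<1$. Each gain affects one row of the Jacobian, and \eqref{const:cond} holds with $P=I$. By Theorem~\ref{source:thm}, the network is setwise UIES for every $n$.

The one-step Lipschitz constant is $\max_i|\gamma_{k,i}|$. Its expected logarithm is positive for large $n$, so the averaged Euclidean Lipschitz test fails.

Moments of order $n$ can fail as well. Take $w_k=0$, so that the origin is an equilibrium with Jacobian $\diag(\gamma_k)W$. For $n\ge2$ and $|y|=1$, the quantity $\bE|\diag(\gamma_k)y|^n$ is a convex symmetric function of $(y_1^2,\dots,y_n^2)$. Hence
\[
\bE|\diag(\gamma_k)y|^n\ge\lambda^n\Big(\frac2n\Big)^{n/2}\frac{\Gamma(n)}{\Gamma(n/2)}\sim\frac1{\sqrt2}\Big(\frac{2\lambda}{\sqrt e}\Big)^n.
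\]
If $\lambda>\sqrt e/2\approx0.825$ and $n$ is large, the $n$th moment of the variational flow grows exponentially for every $W$.

\subsection{Systems Whose Balls Never Shrink}\label{Counter:sec}
The construction places a steep expansion on a small, randomly shifted set. It relies on the familiar fact that points have zero $p$-capacity in $\bR^r$ for $p<r$.

Fix $r\in\{1,\dots,n\}$ and write $x=(u,y)\in\bR^r\times\bR^{n-r}$. Let the $\xi_k$ be i.i.d.\ and uniform on the unit ball $\Xi$ of $\bR^r$. Choose a smooth $\beta:\bR\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For $d\in(0,1]$, define
\begin{align}
g(v):=\frac3d\,\beta\Big(\frac{|v|^2}{d^2}\Big)v,\quad f(x,\eta):=(g(u+\eta),0).\label{ex1}
\end{align}
This map is bounded and has bounded derivatives. Its Jacobian $F$ has rank at most $r$ and norm at most $C/d$, with $C\ge1$ independent of $d$. It vanishes unless $|u+\eta|\le2d$, which has probability at most $(2d)^r$. Thus $F^{(j)}=0$ for $j>r$, and
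\begin{align}
\sup_x\bE|F(x,\xi_0)^{(j)}|^p\le(2d)^r(C/d)^{pj}.\label{ex:est}
\end{align}
If $\cC$ does not cover $r$, each $(j,p)\in\cC$ has $j>r$ or $pj<r$. For small $d$, the left-hand side of \eqref{ex:est} is then at most $1/4$ for all pairs in $\cC$. By submultiplicativity and independence, the system satisfies $\cC$.

Now fix any parameter sequence and any $u_k$ with $|u_k|\le2$. Define backwards
\begin{align}
u_i:=(d/3)u_{i+1}-\xi_i,\quad k_0\le i<k.\label{back}
\end{align}
Inductively, $|u_i+\xi_i|\le d$ and $|u_i|\le2$, so \eqref{back} is the $u$-component of a trajectory. Hence the image of the ball $\{|x|\le2\}$ always has diameter at least $4$.

If $r\le n-1$, the map can be made injective. Write $y=(y_1,y')$. Choose a smooth nondecreasing $\psi$ with $\psi(t)=t$ for $t\le4$ and $\psi$ constant on $[5,\infty)$. For $\theta\in(0,1)$, put $v=u+\eta$ and
\begin{align}
&s:=\psi(|v|^2/d^2)+\theta\tanh y_1,\nonumber\\
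&f_\theta(x,\eta):=\big((\theta+3\beta(s)/d)v,\ \theta s,\ \theta y'\big).\label{ex2}
\end{align}
The maps $(v,y_1,y')\mapsto(v,s,y')$ and $(v,s,y')\mapsto f_\theta$ are injective with positive Jacobian determinant.

We have $\beta(s)=0$ for $|v|\ge2d$. It follows that $f_\theta$ has bounded derivatives and that $|f_\theta(x,\eta)|\le\theta|x|+\text{const}$, so trajectories are bounded. It also follows that the Jacobian of $f_\theta$ converges uniformly to $F$ as $\theta\to0$. For small $\theta$, the one-step moments above are therefore at most $1/2$, and $\cC$ is satisfied. Finally, $\beta(s)=1$ for $|v|\le d$, whatever $y$ is. Thus \eqref{back} applies with $d/3$ replaced by $(\theta+3/d)^{-1}$, and the ball again never shrinks.

The example also proves the two earlier remarks. For $r=n$,
\[
\bE[|F|^qM(F)^\vartheta]\le(2d)^n(C/d)^{q+\vartheta n},
\]
which tends to zero with $d$ if $q<(1-\vartheta)n$. Since $M$ is submultiplicative, the weight in Theorem~\ref{max:thm} cannot be replaced by $M^\vartheta$.

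For $r=n=3$, the system $v_{k+1}=g(v_k)+\xi_k$ is a reindexed form of \eqref{ex1} and has the deterministic Jacobian $Dg$. For small $d$, the matrix $P(v):=I/4+Dg(v)^\top Dg(v)$ satisfies $\bE P(g(v)+\xi_k)\preceq I/2$. Hence \eqref{KH:cond} holds with $\lambda^2=1/2$, as claimed in Remark~\ref{metric:rem}.

\section{Conclusion}\label{Con:sec}
For stochastic systems with H\"older continuous Jacobians and uniform moment bounds, we have shown that mean decay of the compounds upgrades stability of pairs to stability of bounded sets. We have identified all finite families of compound moment conditions with this effect. We have also shown that the constant-metric inequality of \cite{KH} is enough for independent sources with at most two channels. The prefactor in Theorem~\ref{max:thm} comes from a compactness argument and is not explicit, and the moment \eqref{q:def} is not claimed to be optimal. Effective constants and systems with nonsmooth state-dependent switching remain open.

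\appendices
\section{Proof of Theorem~\ref{max:thm}}\label{max:app}
We prove a slightly more flexible statement. Theorem~\ref{max:thm} is the case $\tau=1$, $\cZ=\bZ^n$, by Tonelli's theorem.

\begin{secprop}\label{gen:prop}
Let $q,\lambda,a>0$ and $\tau\in(0,1]$. Let $B$ be a ball, and let $\cZ\subset\bZ^n$ be such that all trajectories starting in $B$ remain in $\bigcup_{z\in\cZ}Q_z$. Assume that $\tau=1$ or that $\cZ$ is finite. Suppose that
\begin{align}
\bE_{k_0}\bigg[\Big(\int_{Q_z^+}|\Phi_{k,k_0}|^qM(\Phi_{k,k_0})\,dx\Big)^\tau\bigg]\le a\lambda^{q\tau(k-k_0)}\label{gen:cond}
\end{align}
for all $z\in\cZ$. Then, for every $\lambda_1>\lambda$, there is $a_1$ with
\[
\bE_{k_0}\sup_{B}|\Phi_{k,k_0}|^{q\tau}\le a_1\lambda_1^{q\tau(k-k_0)}.
\]
For given $\cZ$, the constant $a_1$ depends on $B$ only through the number of cubes $Q_z$ that $B$ meets.\red
\end{secprop}

The proof cuts every trajectory into windows, most of which are regular (Lemma~\ref{win:lem}). On a regular window, the derivative at one point is bounded by an integral over nearby points (Lemma~\ref{loc:lem}). These integrals can then be averaged. The tempering and Lyapunov--Perron arguments below are standard in nonuniform hyperbolicity \cite{BP}. We give them in the form needed for singular matrices and nonstationary sequences.

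\subsection{Regular Windows}
Fix $\delta>0$ and $\mu\in(0,1]$, and let $\cA:=\{(A,L)\in\bR^{n\times n}\times[1,\infty):|A|\le L\}$. A \emph{window} of length $m$ is a sequence $(A_t,L_t)_{t=0}^{m-1}$ in $\cA$. For $s\le t$, put $A_{t,s}:=A_{t-1}\cdots A_s$ and $w_j(t,s):=|A_{t,s}^{(j)}|$, with $A_{s,s}:=I$ and $w_{-1}=w_{n+1}:=0$.

For $u\in\{0,\dots,n\}$ and $b\in\bR$, the window is \emph{$(u,b)$-balanced} if
\begin{align}
w_u(m,t)\,w_{u+\sigma}(t,s)\,w_u(s,0)<e^{\delta m+\sigma b(t-s)}w_u(m,0)\label{bal}
\end{align}
for all $0\le s\le t\le m$ and $\sigma=\pm1$. It is \emph{regular} if:
\begin{itemize}
\item[(R1)] $L_t<e^{\delta m}$ for all $t$;
\item[(R2)] it is $(u,0)$-balanced for some $u$;
\item[(R3)] either $w_1(m,0)<\mu^m$, or $w_1(m,0)>0$ and it is $(1,b)$-balanced with $b=m^{-1}\log w_1(m,0)$.
\end{itemize}
Regular windows form an open subset of $\cA^m$.

\begin{seclem}\label{win:lem}
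Given $H>0$, $\varepsilon\in(0,1)$, and $N_0\ge2$, there is $k_*$ with the following property. Every sequence in $\cA^k$ with $k\ge k_*$ and $\sum_t\log L_t\le Hk$ can be cut into regular windows of length at least $N_0$ and at most $\varepsilon k$ single terms.\red
\end{seclem}

\begin{IEEEproof}
(Step 1) Let $T$ be the shift on $\cA^\bN$, and let $\nu$ be an invariant probability with $\int\log L_0\,d\nu<\infty$. We show that, for $\nu$-almost every sequence, all sufficiently long initial windows are regular. By ergodic decomposition, we may assume that $\nu$ is ergodic. Integrability gives $\log L_t=o(t)$, and hence (R1).

The Furstenberg--Kesten theorem \cite{FK} states that, for a stationary ergodic matrix sequence with integrable $\log^+$ norm, $m^{-1}$ times the logarithm of the norm of the product converges almost surely to a constant in $[-\infty,\infty)$. Applied to the compounds, it gives $m^{-1}\log w_j(m,0)\to\chi_j$. Here $\chi_0=0$ and $\chi_2\le2\chi_1$, with $\chi_{-1}=\chi_{n+1}=-\infty$.

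For real $c>\chi_j$, let $h:=\sup_{m\ge0}(\log w_j(m,0)-cm)$. Almost surely $0\le h<\infty$. Submultiplicativity gives
\[
h\le h\circ T+n\log L_0+|c|,
\]
so $h\circ T-h$ has an integrable negative part. By Birkhoff's theorem, $h\circ T^s/s$ converges almost surely to a constant in $(-\infty,\infty]$. By stationarity it tends to zero in probability, so this constant is zero. Consequently,
\begin{align}
\log w_j(t,s)\le c(t-s)+o(m)\label{unif}
\end{align}
uniformly in $0\le s\le t\le m$. Approximating from above by rationals extends \eqref{unif} to all real $c\ge\chi_j$.

Suppose that $\chi_u$ is finite and $\chi_{u+\sigma}\le\chi_u+\sigma b$ for $\sigma=\pm1$. By \eqref{unif}, the logarithm of the left-hand side of \eqref{bal} is at most $\chi_um+\sigma b(t-s)+o(m)$. Thus the initial window is $(u,b_m)$-balanced for large $m$, whenever $b_m\to b$. Choosing $b=0$ and $u$ maximizing $\chi_u$ gives (R2). If $\chi_1$ is finite, the choice $u=1$, $b=\chi_1$ gives (R3). Otherwise the first alternative of (R3) holds.

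(Step 2) Let $\cK$ be the set of invariant probabilities with $\int\log L_0\,d\nu\le H$. It is tight and weakly closed, hence compact. Let $O_N$ be the open set of sequences having a regular initial window with length in $[N_0,N]$. The sets $\{\nu:\nu(O_N)>1-\varepsilon/2\}$ are open and increasing, and they cover $\cK$ by Step 1. Fix $N$ such that one of them contains $\cK$.

Extend each sequence of length $k$ by the constant term $(0,1)$, and call the result $\omega$. We claim that, for large $k$ and $\sum_t\log L_t\le Hk$, at most $\varepsilon k/2$ indices $i<k$ have $T^i\omega\notin O_N$. Otherwise, take violating sequences with $k\to\infty$. Their empirical measures $k^{-1}\sum_{i<k}\delta_{T^i\omega}$ are tight, because $\log L_t$ has mean at most $H$ for each $t$. A weak limit belongs to $\cK$. It gives mass at least $\varepsilon/2$ to the closed complement of $O_N$, which is a contradiction.

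Now cut from left to right. At position $i$, take a regular window of length in $[N_0,N]$ if $T^i\omega\in O_N$ and $i\le k-N$. Otherwise take a single term. There are at most $\varepsilon k/2+N$ single terms, which is at most $\varepsilon k$ for large $k$.
\end{IEEEproof}

\subsection{Estimates on One Window}
\begin{seclem}\label{bvp:lem}
Let a window be $(u,b)$-balanced, and put $K:=2e^{2\delta m}$. There are projections $\Pi_0,\Pi_m$ of rank $u$, with $|I-\Pi_0|\le K$ and $|\Pi_m|\le K$, having the following property. Let $\Delta_t:\bR^n\to\bR^n$ be continuous with $|\Delta_t(y)|\le\kappa|y|$, where $mK\kappa e^{-b}\le1/2$. For any $v^-\in\ker\Pi_0$ and $v^+\in\operatorname{ran}\Pi_m$, the problem
\[
y_{t+1}=A_ty_t+\Delta_t(y_t),\quad(I-\Pi_0)y_0=v^-,\quad\Pi_my_m=v^+
\]
has a solution with
\begin{align}
\max_{0\le t\le m}e^{-bt}|y_t|\le2K(|v^-|+e^{-bm}|v^+|).\label{bvp}
\end{align}
\red
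\end{seclem}

\begin{IEEEproof}
(Step 1) We construct projections $\Pi_t$ with $\Pi_{t+1}A_t=A_t\Pi_t$, such that $A_t$ maps $E_t:=\operatorname{ran}\Pi_t$ bijectively onto $E_{t+1}$. For $s\le t$, let $A_{s,t}:E_t\to E_s$ denote the inverse of $A_{t,s}$. We show that
\begin{align}
|A_{t,s}(I-\Pi_s)|\le Ke^{b(t-s)},\quad|A_{s,t}\Pi_t|\le Ke^{b(s-t)}.\label{dich}
\end{align}
For $u=0$, take $\Pi_t=0$ and use \eqref{bal} with $\sigma=1$.

For $u\ge1$, let the columns of $U$ and $V$ be the first $u$ left and right singular vectors of $A_{m,0}$. Put $U_t:=A_{m,t}^\top U$ and $V_t:=A_{t,0}V$. The matrix $S:=U_t^\top V_t$ does not depend on $t$, and $\det S=w_u(m,0)>0$ by \eqref{bal}. Define $\Pi_t:=V_tS^{-1}U_t^\top$. The algebraic properties are immediate. Also, $\vol U_t\le w_u(m,t)$ and $\vol V_s\le w_u(s,0)$.

Let $u<n$ and $y':=A_{t,s}(I-\Pi_s)y$. Then $U_t^\top y'=0$, and $y'-A_{t,s}y\in E_t$. Therefore,
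\begin{align*}
w_u(m,0)|y'|^2&=\det\big([U_t,y']^\top[V_t,y']\big)\\
&\le w_u(m,t)|y'|\vol(A_{t,s}[V_s,y])\\
&\le w_u(m,t)|y'|\,w_{u+1}(t,s)\,w_u(s,0)|y|.
\end{align*}
By \eqref{bal}, $|A_{t,s}(I-\Pi_s)|\le e^{\delta m+b(t-s)}$. This is trivial for $u=n$. In particular, $|\Pi_t|\le2e^{\delta m}$.

The product of the singular values of $A_{t,s}|_{E_s}$ is
\[
\frac{\vol V_t}{\vol V_s}\ge\frac{w_u(m,0)}{w_u(m,t)\,w_u(s,0)}.
\]
The product of its $u-1$ largest singular values is at most $w_{u-1}(t,s)$. By \eqref{bal} with $\sigma=-1$, its inverse has norm at most $e^{\delta m-b(t-s)}$. This proves \eqref{dich}.

(Step 2) Map $(y_t)_{t=0}^m$ to the sequence
\begin{align*}
y_t':={}&A_{t,0}v^-+A_{t,m}v^++\sum_{s=0}^{t-1}A_{t,s+1}(I-\Pi_{s+1})\Delta_s(y_s)\\
&-\sum_{s=t}^{m-1}A_{t,s+1}\Pi_{s+1}\Delta_s(y_s).
\end{align*}
Then $y'_{t+1}-A_ty'_t=\Delta_t(y_t)$, and $y'$ satisfies the boundary conditions. In the norm $\|y\|:=\max_te^{-bt}|y_t|$, \eqref{dich} gives
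\[
\|y'\|\le K(|v^-|+e^{-bm}|v^+|)+\|y\|/2.
\]
This continuous map preserves the ball \eqref{bvp}, so Brouwer's theorem gives a solution.
\end{IEEEproof}

\begin{seclem}\label{loc:lem}
Let $c:=4q+n(6+4/\alpha)+1$. There is $N_0$, depending only on $n,q,\alpha,\delta,\mu$, with the following property. Let $(A_t,L_t)$ be a regular window of length $m\ge N_0$. Let $g_t$ be $C^1$ maps from the unit ball to $\bR^n$ with $g_t(0)=0$ and $|Dg_t(y)-A_t|\le L_t|y|^\alpha$. Put $r:=e^{-4\delta m/\alpha}$. Let $W$ be the set of $y_0$ whose orbit $y_{t+1}=g_t(y_t)$ satisfies $|y_t|\le r$ for $0\le t\le m$, and let $G:=\partial y_m/\partial y_0$. Then
\begin{align}
|A_{m,0}|^q\le e^{c\delta m}\int_W\max\{|G|,\mu^m\}^qM(G)\,dy_0.\label{loc}
\end{align}
\red
\end{seclem}

\begin{IEEEproof}
Put $\kappa:=e^{-3\delta m}$. By (R1), $|Dg_t(y)-A_t|\le\kappa$ for $|y|\le r$. Take $N_0$ so large that $mK\kappa/\mu=2me^{-\delta m}/\mu\le1/2$ for all $m\ge N_0$.

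(Step 1) We show that, on $W$,
\begin{align}
\max\{|G|,\mu^m\}\ge|A_{m,0}|/(2K^2).\label{loc1}
\end{align}
This is clear if $|A_{m,0}|<\mu^m$. Otherwise, the window is $(1,b)$-balanced with $e^{bm}=|A_{m,0}|$ and $e^b\ge\mu$. Fix an orbit $(y_t)$ from $W$. Apply Lemma~\ref{bvp:lem} to the linear maps $\Delta_t=Dg_t(y_t)-A_t$, with $v^-=0$ and $|v^+|=1$. The solution $(\zeta_t)$ satisfies $\zeta_m=G\zeta_0$, $|\zeta_0|\le2Ke^{-bm}$, and $|\zeta_m|\ge1/K$. This gives \eqref{loc1}.

(Step 2) Apply Lemma~\ref{bvp:lem} with $b=0$ and with $u$ from (R2). Take $\Delta_t(y):=g_t(\hat y)-A_t\hat y$, where $\hat y$ is the radial retraction of $y$ onto the ball of radius $r$. Then $|\Delta_t(y)|\le\kappa|y|$.

Put $\rho:=r/(4K^2)$. Take $\zeta\in E_0^\perp$ and $v^+\in E_m$, both of norm at most $\rho$, and set $v^-:=(I-\Pi_0)\zeta$. By \eqref{bvp}, the solution satisfies $|y_t|\le4K^2\rho=r$. It is therefore an orbit of $(g_t)$, with $y_0\in W\cap(\zeta+E_0)$ and $\Pi_my_m=v^+$.

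Thus the image of the slice $W\cap(\zeta+E_0)$ under $y_0\mapsto\Pi_my_m$ contains the ball of radius $\rho$ in $E_m$. The $u$-dimensional Jacobian of this map is at most $K^uM(G)$. By the area formula, the integral of $M(G)$ over the slice is at least $\omega_u(\rho/K)^u$, where $\omega_u$ is the volume of the unit $u$-ball. For $u=0$, this just says that $\zeta\in W$ and $M\ge1$. Integration over $\zeta$ yields
\[
\int_WM(G)\,dy_0\ge\omega_u\omega_{n-u}\Big(\frac r{4K^3}\Big)^n.
\]
Together with \eqref{loc1}, this proves \eqref{loc} with the factor $C(n,q)e^{(c-1)\delta m}$. Enlarging $N_0$ absorbs $C(n,q)$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{gen:prop}}
\begin{IEEEproof}
(Step 1) The cube containing $x_i$ is $\cF_{i-1}$-measurable. Successive conditioning in Assumption~\ref{f:asm} therefore gives, for $0\le j\le n$,
\begin{align}
&\bE_iM(\Phi_{i+m,i}(x))\le\ell_n^m,\nonumber\\
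&\bE_i\big[|\Phi_{i+m,i}(x)|\,|\Phi_{i+m,i}(x)^{(j)}|\big]\le\ell_{n+1}^m.\label{crude}
\end{align}
Put $\Lambda:=\lambda^q$, and fix $\mu\in(0,1]$ with $\mu^q\ell_n\le\Lambda$. For $z,z'\in\cZ$ and $m\ge2$, define
\begin{align*}
Y_{i,1}(z,z'):={}&L_i(z,\xi_i)^{q+1}\,1\{|z'-f_i(z,\xi_i)|\le2\sqrt n\,L_i(z,\xi_i)\},\\
Y_{i,m}(z,z'):={}&\int_{Q_z^+}\max\{|\Phi_{i+m,i}|,\mu^m\}^qM(\Phi_{i+m,i})\\
&\qquad\times1\{\phi_{i+m,i}(x)\in Q_{z'}^+\}\,dx.
\end{align*}
Each $Y_{i,m}$ is $\cF_{i+m-1}$-measurable. There is $D\ge1$ such that, for all $i$ and $z\in\cZ$,
\begin{align}
\sum_{z'\in\cZ}\bE_iY_{i,m}(z,z')^\tau\le\begin{cases}D,&m=1,\\D\Lambda^{\tau m},&m\ge2.\end{cases}\label{branch}
\end{align}
For $m=1$, at most $(5\sqrt n\,L_i)^n$ terms are nonzero, and $Y_{i,1}^\tau\le Y_{i,1}$. Hence the sum is at most $(5\sqrt n)^n\ell_{n+q+1}$.

For $m\ge2$, let $\bar Y$ be the same integral without the indicator. By \eqref{gen:cond}, \eqref{crude}, and Jensen's inequality, $\bE_i\bar Y^\tau\le(a+3^n)\Lambda^{\tau m}$. If $\tau=1$, then $\sum_{z'}Y_{i,m}\le3^n\bar Y$, because every point lies in $3^n$ of the cubes $Q_{z'}^+$. If $\cZ$ is finite, then $\sum_{z'}Y_{i,m}^\tau\le|\cZ|\bar Y^\tau$. This proves \eqref{branch}.

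(Step 2) Relabel time so that $k_0=0$; no constant will depend on this. It suffices to treat $B\cap Q_{z_0}$ for one $z_0\in\cZ$. For a deterministic partition $\pi$, given by $0=t_0<\dots<t_J=k$, set
\[
S_\pi:=\sum_{z_1,\dots,z_J\in\cZ}\ \prod_{l=0}^{J-1}Y_{t_l,\,t_{l+1}-t_l}(z_l,z_{l+1})^\tau.
\]
Apply \eqref{branch} from the last factor backwards. With $D':=D\max\{1,\Lambda^{-1}\}$, this gives
\begin{align}
\bE_0S_\pi\le(D')^J\Lambda^{\tau k}.\label{Spi}
\end{align}
Let $\pi_0$ be the partition into single steps. Fix $H>0$ with $D'e^{-\tau H}\le1$.

(Step 3) Let $\varepsilon\in(0,1/2)$ and $\delta:=\varepsilon/c$. Take $N_0\ge1/\varepsilon$ large enough for Lemma~\ref{loc:lem}, and then take $k_*$ from Lemma~\ref{win:lem}.

Fix a realization and any $x\in B\cap Q_{z_0}$, which may depend on the realization. Let $z(i)\in\cZ$ index the cube containing $x_i:=\phi_{i,0}(x)$. Put
\begin{align*}
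&A_i:=F_i(x_i,\xi_i),\quad L_i:=L_i(z(i),\xi_i),\\
&g_i(y):=f_i(x_i+y,\xi_i)-x_{i+1}.
\end{align*}
The unit ball around $x_i$ lies in $Q_{z(i)}^+$, so $g_i$ has the regularity required in Lemma~\ref{loc:lem}. Moreover, $|z(i+1)-f_i(z(i),\xi_i)|\le\sqrt n+\sqrt n\,L_i$. Hence
\begin{align}
|A_i|^q\le L_i^{-1}Y_{i,1}(z(i),z(i+1)).\label{single}
\end{align}
If $\sum_{i<k}\log L_i>Hk$, then \eqref{single} gives $|\Phi_{k,0}(x)|^{q\tau}\le e^{-\tau Hk}S_{\pi_0}$.

Otherwise, for $k\ge k_*$, Lemma~\ref{win:lem} gives a partition $\pi$ with at most $k/N_0+\varepsilon k\le2\varepsilon k$ pieces. On a regular piece $[i,i+m)$, the set $x_i+W$ lies in $Q_{z(i)}^+$ and is mapped into $Q_{z(i+m)}^+$. By Lemma~\ref{loc:lem},
\[
|A_{i+m,i}|^q\le e^{\varepsilon m}Y_{i,m}(z(i),z(i+m)).
\]
Using \eqref{single} on the other pieces, we get $|\Phi_{k,0}(x)|^{q\tau}\le e^{\varepsilon k}S_\pi$. In both cases,
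\begin{align}
\sup_{B\cap Q_{z_0}}|\Phi_{k,0}|^{q\tau}\le e^{-\tau Hk}S_{\pi_0}+e^{\varepsilon k}\sum_{\pi:\,J\le2\varepsilon k}S_\pi.\label{path}
\end{align}

(Step 4) The number of partitions in \eqref{path} is at most
\[
\sum_{J\le2\varepsilon k}\binom kJ\le\varepsilon^{-2\varepsilon k}(1+\varepsilon)^k.
\]
By \eqref{Spi}, the conditional expectation of \eqref{path} is at most
\[
\Lambda^{\tau k}\Big(1+\big[e^\varepsilon(1+\varepsilon)(D'/\varepsilon)^{2\varepsilon}\big]^k\Big).
\]
The constant $D'$ does not depend on $\varepsilon$. The square bracket therefore tends to $1$ as $\varepsilon\to0$, and we choose $\varepsilon$ so that it is at most $(\lambda_1/\lambda)^{q\tau}$. For the finitely many $k<k_*$, \eqref{single} bounds the supremum by $S_{\pi_0}$, and \eqref{Spi} applies. Summing over the cubes that meet $B$ completes the proof.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{comp:thm}--\ref{cover:thm} and Corollary~\ref{LMI:cor}}
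Write $\Phi=\Phi_{k,k_0}$ and $m=k-k_0$. The letter $C$ denotes varying constants.

\begin{IEEEproof}[Proof of Theorem~\ref{comp:thm}]
We include a parameter $\tau\in(0,1]$ for later use. With integrals over $Q_z^+$, put
\[
J_1:=\int|\Phi|,\quad J:=\int\sum_{j=1}^n|\Phi^{(j)}|,\quad J':=\int|\Phi|\sum_{j=1}^n|\Phi^{(j)}|.
\]
Suppose that
\begin{align}
\bE_{k_0}J_1^\tau\le C\lambda^{\tau m},\quad\bE_{k_0}J^\tau\le C\lambda_0^{\tau m}.\label{JJ}
\end{align}
By \eqref{crude}, $\bE_{k_0}(J')^\tau\le C\ell_{n+1}^{\tau m}$. Since $M(\Phi)\le1+\sum_{j\ge1}|\Phi^{(j)}|$, H\"older's inequality gives, for $q\in(0,1)$,
\[
\int|\Phi|^qM(\Phi)\le3^nJ_1^q+J^{1-q}(J')^q.
\]
Raise this to the power $\tau$ and apply H\"older's inequality to the expectation. The left-hand side of \eqref{gen:cond} is then at most
\[
C\lambda^{q\tau m}+C\big(\lambda_0^{1-q}\ell_{n+1}^q\big)^{\tau m}.
\]
For the value \eqref{q:def}, we have $\lambda_0^{1-q}\ell_{n+1}^q=\lambda^q$. Thus \eqref{JJ} implies \eqref{gen:cond}.

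Conditions \eqref{first:cond} and \eqref{comp:cond} give \eqref{JJ} with $\tau=1$, uniformly in $z\in\bZ^n$. Proposition~\ref{gen:prop} finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{iff:thm}]
(Sufficiency) Given $B$, bounded trajectories provide a finite set $\cZ$ as in Proposition~\ref{gen:prop}. Apply \eqref{iff:cond} to a ball containing all $Q_z^+$ with $z\in\cZ$. This gives \eqref{JJ} with $\lambda_0=\lambda$, and hence \eqref{gen:cond}. Proposition~\ref{gen:prop} yields \eqref{set:def} with moment $q\tau$ and any rate in $(\lambda,1)$. Neither depends on $B$.

(Necessity) Suppose \eqref{set:def}, and let $\tau:=\min\{1,q/n\}$. The random variable in \eqref{iff:cond} is at most $C\sum_{j=1}^n\sup_B|\Phi|^{j\tau}$. By Jensen's inequality, its expectation is at most $C\sum_j\lambda^{j\tau m}\le C\lambda^{\tau m}$.

(Non-folding systems) Choose a smooth $\zeta\ge0$, equal to $1$ on $B$ and supported in a larger ball $B'$. Let $\phi^1,\dots,\phi^n$ be the components of $\phi_{k,k_0}$. Stokes' theorem, extended to $C^1$ maps by mollification, gives
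\[
\int\zeta\det\Phi\,dx=-\int\phi^1\det(\nabla\zeta,\nabla\phi^2,\dots,\nabla\phi^n)\,dx.
\]
The function $\det\Phi$ does not change sign, and $\phi^1$ is uniformly bounded on $B'$. Therefore,
\[
\int_B|\Phi^{(n)}|\,dx\le C\int_{B'}|\Phi^{(n-1)}|\,dx.
\]
The term $j=n$ on $B$ is thus controlled by the term $j=n-1$ on $B'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{cover:thm}]
(Sufficiency) For $j\le r$, the ordering of singular values gives $|\Phi^{(r)}|\le|\Phi^{(j)}|^{r/j}$. If also $r\le pj$, Jensen's inequality gives
\[
\bE_{k_0}|\Phi^{(r)}|\le\big(\bE_{k_0}|\Phi^{(j)}|^p\big)^{r/(pj)}.
\]
Hence every covered compound decays uniformly exponentially in the mean. Apply Theorem~\ref{comp:thm} in case 1), and Theorem~\ref{iff:thm} with $\tau=1$ in case 2).

(Necessity) Let $r$ be an uncovered integer. Use the system \eqref{ex1} in case 1) and the system \eqref{ex2} in case 2). Their properties were verified in Section~\ref{Counter:sec}.
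\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{LMI:cor}]
Iterating \eqref{LMI} gives $\bE_{k_0}|\Phi^{(j)}v|^2\le(c_2/c_1)\lambda^{2m}|v|^2$ for each fixed $v$. Summing over an orthonormal basis shows that the system satisfies $\cC=\{(j,2):j\in\cJ\}$. Theorem~\ref{cover:thm} gives sufficiency. Its counterexamples have $\bE|F^{(j)}|^2\le1/2$ for $j\in\cJ$, so they satisfy \eqref{LMI} with $P_j=I$. This gives necessity.

The intervals $[2^i-1,2^{i+1}-2]$, $i\ge1$, cover all positive integers. No interval $[j,2j]$ contains two numbers of the form $2^i-1$. These two facts give the stated sizes.
\end{IEEEproof}

\section{Proof of Theorem~\ref{source:thm}}
Determinants are affine along rank-one updates, a fact used for sums of independent matrices in \cite{MSS}. The next lemma is a rank-two counterpart for the square root of the determinant.

\begin{seclem}\label{det:lem}
Let $S\succeq0$ be a deterministic $j\times j$ matrix. Let $Z$ be a square integrable random matrix with $j$ columns and rank at most two. Then
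\[
\bE\det(S+Z^\top Z)^{1/2}\le\det(S+\bE Z^\top Z)^{1/2}.
\]
\red
\end{seclem}

\begin{IEEEproof}
By adding $\varepsilon I$ and letting $\varepsilon\to0$, we may assume $S\succ0$. After a congruence, we may assume $S=I$. Let $c_1\ge c_2\ge0$ be the two largest eigenvalues of $Z^\top Z$, with $c_2=0$ if $j=1$. The other eigenvalues vanish. By the Cauchy--Schwarz inequality, the left-hand side is at most $[(1+\bE c_1)(1+\bE c_2)]^{1/2}$.

Let $d_1\ge d_2\ge\cdots\ge0$ be the eigenvalues of $\bE Z^\top Z$. Convexity of the largest eigenvalue gives $d_1\le\bE c_1$, and taking traces gives $\sum_id_i=\bE c_1+\bE c_2$. Thus $(\bE c_1,\bE c_2,0,\dots)$ majorizes $(d_i)$. A sum of a concave function can only decrease when a vector is replaced by one that majorizes it \cite{MOA}. Applying this to $\log(1+\cdot)$ gives $\prod_i(1+d_i)\ge(1+\bE c_1)(1+\bE c_2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{source:thm}]
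(Step 1) Multiplying the state by $P^{1/2}$ preserves \eqref{source} and changes norms of compounds only by constant factors. We may therefore compute with $P=I$. Fix $k$, $x$, and the history, and absorb the means of the $R_i$ into $\bar F$.

Let $S\succeq0$ and $G,V\in\bR^{n\times j}$ be deterministic, and let $\Pi$ be the orthogonal projection onto $\operatorname{ran}B_i$. For $X:=G+B_iR_iV$,
\[
X^\top X=G^\top(I-\Pi)G+Z^\top Z,\quad Z:=\Pi G+B_iR_iV,
\]
and $Z$ has rank at most two. Put $\Sigma_i:=\bE_k[R_i^\top B_i^\top B_iR_i]$. Since $R_i$ is centered, Lemma~\ref{det:lem} gives
\[
\bE_k\det(S+X^\top X)^{1/2}\le\det(S+V^\top\Sigma_iV+G^\top G)^{1/2}.
\]
By independence, we can integrate out the sources one at a time. At each stage, $G$ contains $\bar FV$ and the remaining sources, and $V^\top\Sigma_iV$ is added to $S$. Starting from $S=0$, we obtain
\begin{align}
\bE_k\vol(F_kV)&\le\det\Big(V^\top\Big(\bar F^\top\bar F+\sum_i\Sigma_i\Big)V\Big)^{1/2}\nonumber\\
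&=\det\big(V^\top\bE_k[F_k^\top F_k]V\big)^{1/2}\le\lambda^j\vol V.\label{volstep}
\end{align}

(Step 2) Both $\phi_{k,k_0}(x)$ and $\Phi_{k,k_0}(x)V$ are $\cF_{k-1}$-measurable. Iterating \eqref{volstep} gives
\[
\bE_{k_0}\vol(\Phi_{k,k_0}(x)V)\le\lambda^{j(k-k_0)}\vol V.
\]
As $V$ ranges over the $\binom nj$ coordinate frames, the numbers $\vol(\Phi V)$ are the norms of the columns of $\Phi^{(j)}$. Their sum bounds $|\Phi^{(j)}|$. Hence $\bE_{k_0}|\Phi^{(j)}|\le C\lambda^{j(k-k_0)}$ for every $j$, also in the original coordinates. Theorem~\ref{comp:thm} applies with $\lambda_0=\lambda$.

(Step 3) For $n\ge3$, take \eqref{ex1} with $r=3$. Its Jacobian is $B_1R_1$, where $B_1$ consists of the first three coordinate vectors. By \eqref{ex:est} with $(j,p)=(1,2)$, condition \eqref{const:cond} holds with $P=I$ for small $d$. This system is not setwise UIES.
\end{IEEEproof}

\section{Proof of Proposition~\ref{conv:prop}}
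\begin{IEEEproof}
1) By \eqref{set:def} and Markov's inequality, the event $\sup_B|\Phi_{k,k_0}|>\lambda_1^{k-k_0}$ has probability at most $a(\lambda/\lambda_1)^{q(k-k_0)}$. Apply the Borel--Cantelli lemma to the countably many balls of integer radius about the origin and to each value of the fixed time.

2) Existence follows from the usual backward iteration \cite{DF}. The state $f_{k_0-1}(0,\xi_{k_0-1})$ is $\cF_{k_0-1}$-measurable, so first moment UIES gives
\[
\bE|\phi_{k,k_0-1}(0)-\phi_{k,k_0}(0)|\le C\lambda_2^{k-k_0}
\]
for some $\lambda_2<1$. Thus $\bar x_k:=\lim_{k_0\to-\infty}\phi_{k,k_0}(0)$ exists almost surely, and $\sup_k\bE|\bar x_k|<\infty$. By continuity of $f_k$, $\bar x$ is an entire solution. By Fatou's lemma, $\liminf_{k\to-\infty}|\bar x_k|<\infty$.

Fix a realization in the resulting event of probability one on which 1) also holds. Let $x$ be any entire solution that lies in one ball about the origin along a sequence $k_0\to-\infty$. By 1), $|x_k-\phi_{k,k_0}(0)|\to0$ along that sequence. Hence $x=\bar x$. The forward estimate follows from 1), applied to a ball containing $B$ and $\bar x_{k_0}$.
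\end{IEEEproof}

\end{document}
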